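# Counting Cuts per Face in Lift-and-Project Methods. Ellipsoids, Polytopes and Spherical Codes

Claude

*Autonomous unpublished manuscript*

When Lift-and-Project (L&P) cuts are normalized by a convex body $C\subset\mathbb R^n$ in the space of cut coefficients, finite convergence follows because each face of the separated polyhedron is generated only finitely often. We study the worst-case number $m(C)$ of cuts per face, taken over all full-dimensional polyhedra, all admissible sequences of points to be cut off, and all optimal solutions of the cut generation problem. We show that $m(C)\ge n$ and that, for $n\ge3$, equality characterizes the ellipsoids centered at the origin. Among bodies within a factor $1+\varepsilon$ of such an ellipsoid, the worst case is governed by spherical codes, and it is polynomial in $n$ exactly when $\varepsilon=O(n^{-1/2})$. Every polytope with $M$ facets or $M$ vertices satisfies $\log m(C)\cdot\log M\ge cn$, whereas a linear extended formulation of size $O(n\log n)$ achieves $m(C)=O(n^2)$. Finally, for each $r\ne2$ we give mixed 0-1 programs of linear size that need one cut under the Euclidean normalization and exponentially many under the $\ell_r$ normalization, however ties are broken.

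**Keywords:** Lift-and-Project, disjunctive cuts, normalization, Banach–Mazur distance, spherical codes.

**AMS Subject classification:** 90C11, 90C57, 52A21

## 1. Introduction and Motivation

We are interested in mixed 0-1 programs

$$\min\{c^\top x:\ x\in K,\ x_j\in\{0,1\},\ j=1,\dots,p\},\tag{1}$$

where $K\subset[0,1]^p\times\mathbb R^{n-p}$ is a polyhedron. The L&P method of Balas, Ceria and Cornuéjols [1] cuts off a fractional point with a most violated inequality $\alpha^\top x\ge\beta$ among those valid for a disjunctive relaxation. For "most violated" to have a meaning, the inequality must be normalized. In [1] this is done, among other options, by bounding $\|\alpha\|_1$ or $\|\alpha\|_\infty$.

Rey and Sagastizábal [20] allow general convex normalization sets and point out that a criterion for choosing among them is missing. Their convergence proof extends arguments of Boyd [4] and Soares [21]. It bounds the number of cuts derived from a fixed polyhedron by a product: the number of faces, times the number of cuts generating one face. The first factor belongs to the polyhedron. The second is controlled by the normalization set, through an angle that measures how far the set is from a ball. In [20, Remark 5.7] it is suggested that a more significant bound would come from optimizing this angle over all scalar products. This amounts to using the Banach–Mazur distance to an ellipsoid.

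Later work has compared normalizations mostly through the cut they produce: its depth [5, 14], its facet-defining properties [6], or its rank and density [12]. See also the survey [8]. To our knowledge, the number of cuts per face has not been determined, and no lower bounds showing its dependence on the normalization are available.

In this paper we study that number, $m(C)$, for normalizations $\alpha\in C$ given by a compact convex set with the origin in its interior.

- *There is a best normalization.* Always $m(C)\ge n$. For $n\ge3$, equality holds exactly for centered ellipsoids (Theorem 3.1).
- *The Banach–Mazur distance gives a sharp worst-case bound.* For $\varepsilon\le1/16$, the largest $m(C)$ at distance at most $1+\varepsilon$ from an ellipsoid is bounded on both sides by sizes of spherical codes with scalar products of order $\varepsilon$ (Theorem 4.1). The angle argument gives scalar products of order $\sqrt\varepsilon$. The threshold for polynomial growth is $\varepsilon\approx n^{-1/2}$.
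- *No small polytope is good.* If $C$ has $M$ facets or $M$ vertices, then $m(C)\ge\exp(cn/\log M)$ (Theorem 5.1). Auxiliary variables remove this obstruction (Corollary 4.4).
- *The gap occurs in the algorithm.* For each $r\in[1,\infty]\setminus\{2\}$ there are explicit programs needing one Euclidean cut, but exponentially many $\ell_r$-normalized cuts (Theorem 6.1).

The first three statements concern the worst case over polyhedra, points and optimal solutions of the cut generation problem. The last one holds for every run. None of them bounds the number of faces.

Sections 1.1 and 1.2 collect notation and describe the algorithm. In Section 2 we express $m(C)$ in terms of the geometry of $C$ alone. Sections 3, 4 and 5 treat ellipsoids, bodies close to ellipsoids, and polytopes. The explicit programs are given in Section 6.

### 1.1. Notation and basic results of Convex Analysis

Throughout, $C\subset\mathbb R^n$ is compact and convex, $0\in\operatorname{int}C$, and $n\ge2$. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

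- The *support function* of $C$ is $\sigma_C(z):=\max\{\alpha^\top z:\alpha\in C\}$. The *polar set* is $C^\circ=\{z:\sigma_C(z)\le1\}$.
- A *contact pair* of $C$ is a pair $(\alpha,z)$ with $\alpha\in C$, $z\ne0$ and $\alpha^\top z=\sigma_C(z)$. Equivalently, $z\ne0$ and $\alpha\in\partial\sigma_C(z)$. Every boundary point of $C$ belongs to a contact pair.
- $C$ is *$\varepsilon$-ellipsoidal* if $E\subset C\subset(1+\varepsilon)E$ for some ellipsoid $E$ centered at the origin.
- $A(n,s)$ is the largest number of unit vectors in $\mathbb R^n$ with pairwise scalar products at most $s$.

We use the following classical results.

**Birkhoff orthogonality** [3, 7, 15]. *In a normed space, write $x\perp y$ if $\|x+ty\|\ge\|x\|$ for all $t\in\mathbb R$. If the dimension is at least three and $\perp$ is symmetric, then the norm comes from a scalar product.*

**John's theorem** [16]. *If the unit ball is the ellipsoid of maximal volume in a symmetric convex body, there is a random common boundary point $u$ of the two sets such that $\mathbb E(u^\top v)^2=|v|^2/n$ for all $v$.*

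**Hoeffding's inequality** [13]. *If $X_i$ are independent, have mean zero, and range in intervals of length $2b_i$, then $\Pr(\sum X_i>t)\le\exp(-t^2/(2\sum b_i^2))$ for $t>0$.*

**Erdős–Szekeres bound** [10]. *A graph with clique number at most $r$ and independence number at most $m$ has fewer than $\binom{r+m}{r}\le(m+1)^r$ vertices.*

### 1.2. Generating cutting planes

Given a nonempty polyhedron $P$ and a point $\bar x\notin P$, the cut generation problem (CGP) and its dual are [20, Section 4.1]

$$\max\{\beta-\alpha^\top\bar x:\ \alpha\in C,\ \alpha^\top x\ge\beta\text{ for all }x\in P\}\;=\;\min_{x\in P}\sigma_C(x-\bar x).\tag{2}$$

Let $(\alpha,\beta)$ and $\hat x$ be any solutions of the two problems. Both inequalities in $\beta-\alpha^\top\bar x\le\alpha^\top(\hat x-\bar x)\le\sigma_C(\hat x-\bar x)$ are then equalities. Hence

$$\alpha^\top\hat x=\beta,\qquad(\alpha,\hat x-\bar x)\text{ is a contact pair of }C.\tag{3}$$

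We say that the cut *generates* the face $\{x\in P:\alpha^\top x=\beta\}$.

Put $P_j(K):=\operatorname{conv}\{x\in K:x_j\in\{0,1\}\}$. A cut derived from the disjunction on $x_j$ is called a *$j$-cut*. Let $K_j^k$ be $K$ intersected with all $i$-cuts, $i\le j$, found before iteration $k$. The algorithm of [1, 20] is as follows.

**L&P algorithm.** Start with $K^1:=K$. At iteration $k$:

1. Find an extreme optimal solution $x^k$ of $\min\{c^\top x:x\in K^k\}$. Stop if it is feasible for (1).
2. Let $j\le p$ be the largest index with $x_j^k$ fractional. Solve the CGP for $\bar x=x^k$ and $P=P_j(K_{j-1}^k)$.
3. Add the cut to $K^k$ to obtain $K^{k+1}$.

## 2. The multiplicity of a normalization

**Definition 2.1.** A sequence of contact pairs $(\alpha_1,z_1),\dots,(\alpha_N,z_N)$ is *obtuse* if

$$\alpha_i^\top z_j\le0\quad\text{for all }i<j.$$

It is *pointed* if some $v$ satisfies $\alpha_i^\top v>0$ for all $i$. The *multiplicity* $m(C)$ is the greatest length of a pointed obtuse sequence.

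After scaling so that $\sigma_C(z_i)=1$, we have $\sigma_C(z_i-z_j)\ge1$ for $i<j$. Thus $m(C)$ is finite, and a volume comparison gives $m(C)\le3^n$ when $C=-C$. Moreover, $m(TC)=m(C)$ for every invertible matrix $T$, so we are free to choose the scalar product.

For a subspace $Y$, let $C_Y$ be the set of restrictions to $Y$ of the functionals in $C$. Its support function is the restriction of $\sigma_C$ to $Y$.

**Lemma 2.2.**

(i) Every obtuse sequence has length at most $2m(C)$.

(ii) $m(C^\circ)\le2m(C)$.

(iii) $m(C)\ge m(C_Y)+n-\dim Y$ for every subspace $Y\ne\{0\}$.

*Proof.* For (i), take $v$ orthogonal to no $\alpha_i$, and split the sequence according to the sign of $\alpha_i^\top v$.

For (ii), scale an obtuse sequence of $C^\circ$ so that each pair has scalar product one. Exchanging the members of each pair and reversing the order gives an obtuse sequence of $C$.

For (iii), it is enough to treat a hyperplane $Y$. Take a pointed obtuse sequence of $C_Y$, with witness $v\in Y$, and extend its functionals to elements of $C$. Place in front of it a contact pair $(\alpha_0,z_0)$ with $\alpha_0$ vanishing on $Y$. The new sequence is obtuse. It is pointed with witness $v+\delta z_0$, for small $\delta>0$. □

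The next result gives the algorithmic meaning of $m(C)$. A *separation run* on $P$ is a sequence of points $x^k\notin P$, each with an optimal cut $(\alpha^k,\beta^k)$ in (2), such that every point satisfies all the earlier cuts.

**Proposition 2.3.** In a separation run, each face of $P$ is generated at most $2m(C)$ times. If $P$ is full-dimensional, the bound is $m(C)$. This bound is attained by a run on a simplex.

*Proof.* Let $\hat x^k$ solve the dual problem in (2), and put $z_k:=\hat x^k-x^k$. If cuts $i<k$ generate the same face $F$, then $\hat x^k\in F$ by (3). Therefore

$${\alpha^i}^\top z_k=\beta^i-{\alpha^i}^\top x^k\le0.$$

The cuts generating $F$ thus give an obtuse sequence. If $P$ has an interior point, subtracting from it a point of $F$ gives a witness of pointedness.

Conversely, take a pointed obtuse sequence with witness $v$. Choose independent vectors $v_1,\dots,v_n$ so close to $v$ that all $\alpha_k^\top v_i$ are positive. Set $P:=\operatorname{conv}\{0,v_1,\dots,v_n\}$ and $x^k:=-z_k$. The cut $(\alpha_k,0)$ and the point $0$ have the same value in (2), so both are optimal. These data form a separation run in which every cut generates $\{0\}$. □

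In the L&P algorithm, the $j$-cuts found while $K_{j-1}^k$ stays unchanged form a separation run. Their number is therefore at most $2m(C)$ times the number of faces of $P_j(K_{j-1}^k)$.

## 3. Ellipsoidal normalizations

**Theorem 3.1.** We have $m(C)\ge n$, with equality if $C$ is an ellipsoid centered at the origin. For $n\ge3$ there is no other case of equality.

The characterization rests on a planar lemma.

**Lemma 3.2.** Let $n=2$ and $m(C)=2$. Then $\gamma:=\sigma_C$ is a norm, and its Birkhoff orthogonality is symmetric.

*Proof.* Fix $y\ne0$, $a\in\partial\gamma(y)$ and $a'\in\partial\gamma(-y)$. The functional

$$b:=a/\gamma(y)+a'/\gamma(-y)$$

vanishes at $y$. Suppose that $a$ and $a'$ are linearly independent. Then $b\ne0$, and there is a contact pair $(\alpha,z)$ with $\alpha$ a positive multiple of $b$. The sequence $(\alpha,z),(a,y),(a',-y)$ is obtuse. It is pointed, as witnessed by the solution of $a^\top v=a'^\top v=1$. This contradicts $m(C)=2$.

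Hence $a$ and $a'$ are proportional, and evaluation at $y$ gives $b=0$. Since $a$ and $a'$ were chosen separately, both subdifferentials are singletons. The identity $b=0$ says that $\log\gamma(y)-\log\gamma(-y)$ has zero gradient on $\mathbb R^2\setminus\{0\}$. This function is therefore constant, and it is zero because it is odd. So $\gamma$ is a norm, differentiable away from the origin.

For nonzero vectors, $x\perp y$ now means $\nabla\gamma(x)^\top y=0$. Suppose that this holds but $\nabla\gamma(y)^\top x\ne0$. Replacing $y$ by $-y$ if necessary, assume $\nabla\gamma(y)^\top x>0$. Choose a contact pair $(\alpha,z)$ with $\alpha^\top x=0$ and $\alpha^\top y<0$. Then

$$(\alpha,z),\quad(\nabla\gamma(x),x),\quad(\nabla\gamma(y),y)$$

is obtuse, and it is pointed with witness $x-\delta y$ for small $\delta>0$. This is again a contradiction. □

*Proof of Theorem 3.1.* The lower bound is Lemma 2.2(iii) with $Y$ a line.

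For an ellipsoid, we may take $C$ to be the unit ball. The vectors $\alpha_i=z_i/|z_i|$ of a pointed obtuse sequence then have nonpositive pairwise scalar products. Write any linear dependence among them as

$$y:=\sum_{i\in I}\lambda_i\alpha_i=\sum_{j\in J}\lambda_j\alpha_j,$$

with $I,J$ disjoint and all coefficients positive. Then $|y|^2\le0$, so $y=0$. Multiplying by the witness $v$ shows that $I$ and $J$ are empty. The $\alpha_i$ are thus independent, and $m(C)\le n$.

Finally, let $m(C)=n\ge3$. By Lemma 2.2(iii), $m(C_Y)=2$ for every plane $Y$. By Lemma 3.2, $\sigma_C$ is a norm with symmetric Birkhoff orthogonality. It therefore comes from a scalar product, and $C$ is a centered ellipsoid. □

## 4. Normalizations close to an ellipsoid

We turn to the question raised in [20, Remark 5.7]. The cosine of the angle used there is the ratio between the radii of the inscribed and circumscribed balls of $C$ centered at the origin. Some scalar product makes this ratio at least $1/(1+\varepsilon)$ exactly when $C$ is $\varepsilon$-ellipsoidal. The best bound that can be derived from this information is

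$$m_n(\varepsilon):=\sup\{m(C):C\subset\mathbb R^n\text{ is $\varepsilon$-ellipsoidal}\}.$$

**Theorem 4.1.** For $0<\varepsilon\le1/16$,

$$\tfrac12A(n-1,\varepsilon/3)\ \le\ m_n(\varepsilon)\ \le\ \Big\lceil\frac1{2\varepsilon}\Big\rceil A(n,4\varepsilon).$$

The lower bound holds already for bodies with $C=-C$.

*Proof. Upper bound.* Take $E$ to be the unit ball and set $\tau:=2\varepsilon$. A contact pair satisfies $\alpha^\top z\ge|z|$ and $|\alpha|\le1+\varepsilon$. The angle between $\alpha$ and $z$ is therefore acute, with squared sine at most $1-(1+\varepsilon)^{-2}\le\tau$.

Given an obtuse sequence, put $x_i:=z_i/|z_i|$ and let $e_i$ be the component of $x_i$ orthogonal to $\alpha_i$. Since $x_i-e_i$ is a positive multiple of $\alpha_i$,

$$|e_i|\le\sqrt\tau,\qquad x_i^\top x_j\le e_i^\top x_j\quad(i<j).\tag{4}$$

The usual angle argument stops here, with $x_i^\top x_j\le\sqrt\tau$. We show that only a few pairs can exceed $2\tau$.

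We claim that a sum of any $k$ of the $x_j$ has norm at most $k\sqrt\tau+\sqrt k$. The argument resembles the perceptron estimate [18]. Suppose that the bound holds for a sum $v$ of $k$ terms, and that $i$ precedes all their indices. By (4),

$$|x_i+v|^2\le1+(|v|+\sqrt\tau)^2\le1+\big((k+1)\sqrt\tau+\sqrt k\big)^2\le\big((k+1)\sqrt\tau+\sqrt{k+1}\big)^2.$$

The claim follows by induction.

Now fix $i$, and suppose that $k\ge1$ indices $j>i$ satisfy $x_i^\top x_j>2\tau$. Summing (4) over them and using the claim gives $2\tau k<\tau k+\sqrt{\tau k}$. Hence $k<1/\tau$.

Going from the last index to the first, we can therefore color the indices with $\lceil1/\tau\rceil$ colors so that $x_i^\top x_j\le2\tau$ within each color. Each color class has at most $A(n,4\varepsilon)$ elements.

*Lower bound.* Now set $\tau:=\varepsilon/3$, and take $A(n-1,\tau)$ unit vectors $y_i\in\mathbb R^{n-1}$ with pairwise scalar products at most $\tau$.

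For each $i$, at most one $j$ has $y_i^\top y_j<-1+2\tau$. Indeed, two such vectors would be at squared distance less than $16\tau<2-2\tau$. We keep at least half of the vectors so that no such pair remains. Define

$$z_i:=\frac{(y_i,\sqrt\tau)}{\sqrt{1+\tau}},\qquad\alpha_i:=\frac{\sqrt{1+\tau}}{1-\tau}\,(y_i,-\sqrt\tau).$$

Then $|z_i|=1$ and $|\alpha_i|=(1+\tau)/(1-\tau)\le1+\varepsilon$. Also,

$$\alpha_i^\top z_i=1,\qquad\alpha_i^\top z_j=\frac{y_i^\top y_j-\tau}{1-\tau}\in[-1,0]\quad(i\ne j).$$

Let $C$ be the convex hull of the unit ball and the points $\pm\alpha_i$. It is $\varepsilon$-ellipsoidal, and $\sigma_C(z_i)=1$. The pairs $(\alpha_i,z_i)$ form an obtuse sequence. It is pointed because every $\alpha_i$ has a negative last coordinate. □

To make the theorem explicit we need a bound of Kabatiansky–Levenshtein type [17], uniform in $s$. We include a short proof, based on Welch's rank inequality [23].

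**Lemma 4.2.** If $0<s\le1/4$ and $k:=\lceil14s^2n\rceil$, then $A(n,s)\le\frac4s\binom{n+k-1}{k}$.

*Proof.* For a code $x_1,\dots,x_N$, let

$$\mu_r:=\sum_{i,j}(x_i^\top x_j)^r=\Big|\sum_ix_i^{\otimes r}\Big|^2\ge0.$$

The polynomial

$$t^{2r}(t-s)\Big(1+\frac t{2s}\Big)^2=t^{2r}\Big(-s+\frac{3t^2}{4s}+\frac{t^3}{4s^2}\Big)$$

is nonpositive for $t\le s$, and is at most $s^{-2}$ at $t=1$. Summing its values at all $x_i^\top x_j$ gives

$$\mu_{2r+2}\le\frac{4s^2}3\mu_{2r}+\frac{4N}{3s}.$$

Since $\mu_0=N^2$, it follows that $\mu_{2k}\le(4s^2/3)^kN^2+2N/s$.

The positive semidefinite matrix with entries $(x_i^\top x_j)^k$ has trace $N$ and rank at most $R:=\binom{n+k-1}{k}$. Hence $\mu_{2k}\ge N^2/R$. By the choice of $k$,

$$(4s^2/3)^kR\le\big(\tfrac{4e}3s^2(1+n/k)\big)^k\le\tfrac12.$$

Combining these inequalities gives $N\le4R/s$. □

**Corollary 4.3.** There is an absolute constant $c_1$ such that, for $n^{-1/2}\le\varepsilon\le1/16$,

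$$\tfrac12\exp\big((n-1)\varepsilon^2/18\big)\le m_n(\varepsilon)\le\exp\big(c_1n\varepsilon^2\log(1/\varepsilon)\big).$$

For a sequence $\varepsilon_n>0$, the numbers $m_n(\varepsilon_n)$ are bounded by a polynomial in $n$ if and only if $\varepsilon_n=O(n^{-1/2})$.

*Proof.* The upper bound follows from Theorem 4.1 and Lemma 4.2. For the lower bound, the caps $\{x:x^\top y_i>s\}$ around a maximal code cover the unit sphere of $\mathbb R^d$. Each has normalized measure at most $e^{-ds^2/2}$, so $A(d,s)\ge e^{ds^2/2}$.

The upper bound is polynomial when $\varepsilon=\kappa/\sqrt n$ with $\kappa\ge1$ fixed. Since $m_n$ is nondecreasing in $\varepsilon$, this proves the "if" part.

For the converse, fix $k\ge2$ and a prime $q>k$. Consider the vectors

$$q^{-1/2}\big(e^{2\pi if(t)/q}\big)_{t\in\mathbb F_q},$$

where $f$ ranges over the polynomials of degree at most $k$ without constant term. By Weil's bound [22], their pairwise scalar products have modulus at most $(k-1)/\sqrt q$. Thus $A(2q,(k-1)/\sqrt q)\ge q^k$.

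Choose $q$ between $(n-1)/4$ and $(n-1)/2$. If $\varepsilon_n\sqrt n$ is unbounded, then $3(k-1)/\sqrt q\le\min\{\varepsilon_n,1/16\}$ for infinitely many $n$. For those $n$, Theorem 4.1 gives $m_n(\varepsilon_n)\ge q^k/2$. Since $k$ is arbitrary, no polynomial bound holds. □

A polynomial multiplicity is therefore compatible with a CGP that is a linear program.

**Corollary 4.4.** For every $n$ there is a polytope $C\subset\mathbb R^n$ with $m(C)\le144n^2$ that is the projection of a linear system with $O(n\log n)$ variables and inequalities.

*Proof.* Ben-Tal and Nemirovski [2] construct a linear system of size $O(n\log(2/\varepsilon))$ whose projection lies between the balls of radii $1$ and $1+\varepsilon$. Take $\varepsilon=1/(16\sqrt n)$. Lemma 4.2 applies with $s=4\varepsilon$ and $k=1$, and Theorem 4.1 gives $m(C)\le\lceil8\sqrt n\rceil\,16n^{3/2}$. □

## 5. Polyhedral normalizations

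We show next that the auxiliary variables in Corollary 4.4 are indispensable.

**Theorem 5.1.** There is an absolute constant $c>0$ such that every polytope $C\subset\mathbb R^n$ with $0\in\operatorname{int}C$, and with $M$ facets or $M$ vertices, satisfies

$$\log m(C)\cdot\log M\ \ge\ cn.$$

No symmetry is assumed. A polytope with polynomially many facets thus has multiplicity $\exp(\Omega(n/\log n))$. Conversely, polynomial multiplicity requires $\exp(\Omega(n/\log n))$ facets and as many vertices. The inequality has the form of the one by Figiel, Lindenstrauss and Milman [11] for the numbers of facets and vertices of a symmetric polytope.

**Remark 5.2.** The proof compares random vectors with the same variance but different sparsity.

A mean-zero random vector whose normal directions to $C^\circ$ have a sizable mean produces a long obtuse sequence. The use of skewed mean-zero distributions for this purpose is inspired by Opial's example in $L^r$ [19]. Consequently, when $m(C)$ is small, making a random vector sparser at constant variance hardly changes its mean squared distance to $C^\circ$.

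A polytope with few facets behaves differently. At a suitable scale, most dense sign vectors lie inside it, while sparse ones lie far outside.

Put $B:=C^\circ$ and $\Lambda:=\log(1+m(C))$. Let $\Pi(g)$ be the Euclidean projection of $g$ onto $B$, and define

$$w(g):=g-\Pi(g),\qquad D(g):=\tfrac12|w(g)|^2.$$

Then $D$ is continuously differentiable, $\nabla D=w$, and $|w(g)|\le|g|$. When $w(g)\ne0$, it is an outer normal to $B$ at $\Pi(g)$. Therefore

$$\big(w(g)/\sigma_B(w(g)),\ \Pi(g)\big)\text{ is a contact pair of }C.\tag{5}$$

In the next two lemmas, $(e_i)_{i\in S}$ is an orthonormal family of $s\ge1$ vectors.

**Lemma 5.3.** Let $g=\sum_{i\in S}Y_ie_i$, where the $Y_i$ are independent, have mean zero, and satisfy $|Y_i|\le a$. For every fixed $\eta=\sum_{i\in S}\pm e_i$,

$$|\mathbb E\,w(g)^\top\eta|\le4a\,s^{5/6}\Lambda^{1/6}.$$

*Proof.* Rescaling $B$, we may assume $a=1$. Changing the sign of $\eta$ if necessary, write $\mathbb E\,w(g)^\top\eta=2\kappa s$ and assume $\kappa>0$. Since $|w(g)^\top\eta|\le s$, we have $\kappa\le1/2$, and the event

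$$\mathcal A:=\{w(g)^\top\eta\ge\kappa s\}$$

has probability at least $\kappa$.

Take $N:=\lfloor\sqrt\kappa\exp(\kappa^4s/16)\rfloor$ independent copies $g^i$ of $g$, each conditioned on $\mathcal A$, and put $w^i:=w(g^i)$. Since $|w^i|^2\le s$, Hoeffding's inequality gives

$$\Pr\big({w^i}^\top g^j>\kappa^2s/2\big)\le\kappa^{-1}\exp(-\kappa^4s/8)\qquad(i\ne j).$$

By the union bound, we can fix the vectors so that ${w^i}^\top g^j\le\kappa^2s/2$ for all $i\ne j$.

Join $i$ and $j$ by an edge when ${w^i}^\top w^j<\kappa^2s/2$. The sum of the $w^i$ over a clique of size $r$ has scalar product at least $r\kappa s$ with $\eta$. Hence

$$r^2\kappa^2s\le\Big|\sum w^i\Big|^2\le rs+r^2\kappa^2s/2,$$

so $r\le2/\kappa^2$.

For distinct nonadjacent $i$ and $j$, on the other hand,

$${w^i}^\top\Pi(g^j)={w^i}^\top g^j-{w^i}^\top w^j\le0.$$

By (5), an independent set gives an obtuse sequence, pointed with witness $\eta$. Its size is at most $m(C)$.

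The Erdős–Szekeres bound now gives $N+1\le\exp(2\Lambda/\kappa^2)$. Since $\Lambda\ge\log2$,

$$\frac{\kappa^4s}{16}\le\frac{2\Lambda}{\kappa^2}+\frac12\log\frac1\kappa\le\frac{3\Lambda}{\kappa^2}.$$

Thus $\kappa^6\le48\Lambda/s$, and the result follows. □

For independent uniform signs $\xi_i$, define

$$\Psi(S,a):=\mathbb E\,D\Big(a\sum_{i\in S}\xi_ie_i\Big).$$

A *random half* of $S$ contains each element independently with probability $1/2$.

**Lemma 5.4.** If $S'$ is a random half of $S$, then

$$\big|\mathbb E\,\Psi(S',a)-\Psi(S,a/\sqrt2)\big|\le\pi a^2s^{5/6}\Lambda^{1/6}.$$

*Proof.* For $\phi\in[0,\pi/4]$, let $r_i:=\cos\phi$ if $i\in S'$, and $r_i:=\sin\phi$ otherwise. Put $g_\phi:=a\sum_{i\in S}\xi_ir_ie_i$. The two quantities to be compared are the values of $\mathbb E\,D(g_\phi)$ at the endpoints. With $r_i':=dr_i/d\phi$,

$$\frac d{d\phi}\mathbb E\,D(g_\phi)=a\,\mathbb E\Big[w(g_\phi)^\top\sum_{i\in S}\xi_ir_i'e_i\Big].$$

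Fix $\phi$. Given the signs $\xi_i$ and the set $S'$, draw independent signs $\eta_i$ with means $\xi_ir_i'$, and set $\eta:=\sum\eta_ie_i$. The derivative equals $a\,\mathbb E\,w(g_\phi)^\top\eta$.

Now condition on $\eta$. The triples $(\xi_i,r_i,\eta_i)$ are independent, so the coordinates of $g_\phi$ remain independent. Moreover,

$$\mathbb E[\xi_ir_i]=0,\qquad\mathbb E[\xi_ir_i\eta_i]=\mathbb E[r_ir_i']=\tfrac12(-\cos\phi\sin\phi+\sin\phi\cos\phi)=0.$$

Since $\eta_i$ takes only two values, these identities imply $\mathbb E[\xi_ir_i\mid\eta_i]=0$. Lemma 5.3 therefore applies for each value of $\eta$. It bounds the derivative in absolute value by $4a^2s^{5/6}\Lambda^{1/6}$. Integrating over $[0,\pi/4]$ completes the proof. □

*Proof of Theorem 5.1.* By Lemma 2.2(ii), it is enough to treat the case of $M$ vertices, in which $B$ is defined by $M$ inequalities $v^\top z\le1$. By decreasing $c$, we may assume $n\ge4$.

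Choose the scalar product so that the unit ball is the ellipsoid of maximal volume in $B\cap(-B)$. Then all $M$ normals $v$ have $|v|\le1$. Put $d:=\lfloor n/4\rfloor$. We organize the proof around three claims.

**Claim 1.** *There are unit vectors $u_1,\dots,u_d$ and orthonormal vectors $e_1,\dots,e_d$ such that*

$$u_i^\top z\le1\text{ on }B,\qquad u_i^\top e_i\ge1/\sqrt2,\qquad\Big|\sum_iu_i\Big|^2\le9d.$$

This is a variant of the Dvoretzky–Rogers selection [9]. Let $u$ be the random vector in John's theorem. One of $\pm u$ is a boundary point of $B$, and after changing signs we may assume that $u$ is. A hyperplane supporting $B$ at $u$ also supports the unit ball there, so $u^\top z\le1$ on $B$.

Suppose that $u_1,\dots,u_{i-1}$ have been chosen, with sum $y$ satisfying $|y|^2\le9(i-1)$. By Markov's inequality:

- the projection of $u$ onto their span has squared norm greater than $1/2$ with probability less than $1/2$;
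- $|u^\top y|>2|y|/\sqrt n$ with probability at most $1/4$.

Choose for $u_i$ a value of $u$ avoiding both events, and obtain $e_i$ by Gram–Schmidt orthonormalization. Then $u_i^\top e_i\ge1/\sqrt2$. Since $|y|\le\frac32\sqrt n$, we also have $|y+u_i|^2\le|y|^2+7$. Claim 1 follows.

Let $S_0:=\{1,\dots,d\}$, and let $S_{j+1}$ be a random half of $S_j$. Define

$$a_0^2:=\frac1{2\log(200M)},\qquad a_j:=2^{j/2}a_0,\qquad s_j:=2^{-j}d,\qquad\Psi_j:=\mathbb E\,\Psi(S_j,a_j).$$

The expected size of $S_j$ is $s_j$, and $V:=a_j^2s_j$ does not depend on $j$. Let $J$ be the first index with $a_J^2\ge8$. Then $a_J^2<16$, so

$$s_J>\frac d{32\log(200M)}.\tag{6}$$

**Claim 2.** $\Psi_0\le V/400$.

By Hoeffding's inequality, the vector $g=a_0\sum_{i\le d}\xi_ie_i$ violates each inequality of $B$ with probability at most $1/(200M)$. Thus $g\notin B$ with probability at most $1/200$. In every case $D(g)\le|g|^2/2=V/2$.

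**Claim 3.** $\Psi_J\ge V/192$.

Put

$$g:=a_J\sum_{i\in S_J}\xi_ie_i,\qquad y:=\sum_{i\in S_J,\ \xi_i=1}u_i.$$

Each $u_i$ enters $y$ independently with probability $2^{-J-1}$. By Claim 1,

$$\mathbb E\,y^\top g\ge\frac{a_Js_J}{2\sqrt2},\qquad\mathbb E\,y^\top\Pi(g)\le\frac{s_J}2,\qquad\mathbb E|y|^2\le\frac{s_J}2+\frac{9d}{4^{J+1}}\le3s_J.$$

In the first estimate, the terms with two different indices vanish by independence. Since $a_J\ge2\sqrt2$, we obtain $\mathbb E\,y^\top w(g)\ge a_Js_J/(4\sqrt2)$. The Cauchy–Schwarz inequality gives $\mathbb E|w(g)|^2\ge V/96$, which is Claim 3.

To conclude, apply Lemma 5.4 conditionally on $S_j$, with $a=a_{j+1}$. The lemma is trivially true for an empty set. By concavity of $s\mapsto s^{5/6}$,

$$|\Psi_{j+1}-\Psi_j|\le2\pi V(\Lambda/s_j)^{1/6}.$$

These bounds form a geometric progression. Together with Claims 2 and 3, they give

$$\frac V{400}\le\Psi_J-\Psi_0\le2\pi V\Big(\frac\Lambda{s_J}\Big)^{1/6}\sum_{i\ge1}2^{-i/6}\le52V\Big(\frac\Lambda{s_J}\Big)^{1/6}.$$

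Hence $\Lambda$ is at least an absolute constant times $s_J$. The theorem follows from (6), since $m(C)\ge2$ and $M\ge3$. □

**Remark 5.5.** The definition of $m(C)$ admits any optimal solution of the CGP. For a polytope $C$, the cuts behind Theorem 5.1 need not be basic solutions. For the $\ell_1$ and $\ell_\infty$ normalizations, the next section shows that requiring basic solutions does not help.

## 6. On the length of L&P cutting-planes algorithms

In the L&P algorithm, the points to be cut off are determined by linear programs. We now show that an exponential gap persists under this restriction.

**Theorem 6.1.** Let $r\in[1,\infty]$, $r\ne2$. There is $c_r>0$ such that, for infinitely many $n$, some program (1) has the following properties.

(i) It has $n$ variables and $O(n)$ constraints, with integer data bounded in terms of $r$ only.

(ii) With the normalization $\|\alpha\|_2\le1$, every run of the L&P algorithm stops after one cut.

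(iii) With the normalization $\|\alpha\|_r\le1$, no run stops before generating $e^{c_rn}$ 1-cuts, all of which generate the same face of $P_1(K)$.

We first describe the programs. Fix integers $q\ge3$, $a,b>0$, $h\ge0$ and $L\ge2$. The binary variables are $x_1$, followed by $u_{lj}$ for $1\le l\le L$ and $1\le j\le q$. The continuous variables are $y_{lj}$, for $1\le l\le L$ and $0\le j\le q$. We minimize $-x_1$ over the polytope $K$ defined by

$$\begin{cases}0\le2x_1\le1,\qquad u_{lj}\ge0,\qquad\sum_ju_{lj}=2x_1,\\[2pt] y_{l0}=2hx_1,\qquad y_{lj}=(a+b)u_{lj}-2bx_1+t_l\quad(j\ge1),\\[2pt] \sum_lt_l=0,\qquad|t_l|\le1-2x_1.\end{cases}\tag{7}$$

Here $t_l$ is not a variable. It abbreviates $y_{l1}-(a+b)u_{l1}+2bx_1$. Thus $n=1+L(2q+1)$.

Put $P:=K\cap\{x_1=0\}$ and $Q:=K\cap\{x_1=1/2\}$. Then

$$P_1(K)=P=-P,\qquad K=\operatorname{conv}(P\cup Q).$$

A functional is orthogonal to $P$ exactly when the sum of its coefficients on $y_{l1},\dots,y_{lq}$ is the same for all $l$.

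The vertices of $Q$ are points $X_\omega$, indexed by $\omega\in\{1,\dots,q\}^L$. At $X_\omega$ we have $y_{l0}=h$, and

$$(u_{lj},y_{lj})=\begin{cases}(1,a)&\text{if }j=\omega_l,\\(0,-b)&\text{otherwise.}\end{cases}$$

These are the only points of $Q$ with $u$ integral.

**Lemma 6.2.** Suppose that each optimal cut separating a point $X_\omega$ from $P$ removes at most a fraction $\delta$ of the vertices of $Q$. Then the algorithm cannot stop before generating $1/\delta$ such 1-cuts.

*Proof.* A point $X_\omega\in K^k$ belongs to $P_j(K_{j-1}^k)$ for every $j\ge2$, so only a 1-cut can remove it. As long as some $X_\omega$ remains, the iterate lies in $Q$ and the algorithm does not stop. During that time, a 1-cut is generated only if $u$ is integral, that is, only at a point $X_\omega$. Every 1-cut is derived from $P_1(K)=P$. □

*Proof of Theorem 6.1.* Let $\nu$ be the conjugate exponent of $r$. We choose the parameters as follows, with $q$ and then the positive integer $\lambda$ sufficiently large in terms of $r$:

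| Range of $\nu$ | $(a,b,h)$ | Condition on $q$ |
|---|---|---|
| $1\le\nu<2$ | $\lambda\,(2q-2,\ 1,\ 2\sqrt q)$ | a perfect square |
| $2<\nu<\infty$ | $\lambda\,(q-2,\ 2,\ 0)$ | |
| $\nu=\infty$ | $(3,\ 2,\ 0)$ | $q=5$ |

Property (i) is then clear.

**Euclidean case.** The first iterate is some $X_\omega$. Since $X_\omega$ is orthogonal to $P$, its projection onto $P$ is $0$. By (3), the cut is $X_\omega^\top x\le0$.

In $X_\omega^\top X_{\omega'}$, a block with $\omega_l\ne\omega_l'$ contributes $-2ab+(q-2)b^2+h^2$. This is nonnegative in each row of the table. The other blocks and the coordinate $x_1$ contribute positive amounts. So $X_\omega^\top x$ is positive on $Q$ and zero on $P$. Hence $K^2=P$, which proves (ii).

**Case $\nu<\infty$.** Define $\varphi:=\operatorname{sign}(X_\omega)|X_\omega|^{\nu-1}$, coordinate by coordinate. Up to a positive factor, $\varphi$ is a subgradient of $\|\cdot\|_\nu$ at $X_\omega$. It is orthogonal to $P$, so $0$ is a nearest point of $P$ to $X_\omega$.

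By (3), every optimal cut has the form $\varphi^\top x\le0$. The only freedom occurs when $\nu=1$: the coefficients on the zero $u$-coordinates may then be any numbers in $[-1,1]$. In every case the generated face is $P$.

Choose $\omega'$ uniformly at random. In $\varphi^\top X_{\omega'}$, the coordinate $x_1$ contributes at most $1$, and the $u$-coordinates contribute at most $1$ per block. The contributions of the $y$-blocks are independent and bounded, each with mean

$$\mu=\frac1q\big(a^{\nu-1}-(q-1)b^{\nu-1}\big)\big(a-(q-1)b\big)+h^\nu.$$

For $\nu<2$,

$$\mu/\lambda^\nu=\frac{q-1}q\big((2q-2)^{\nu-1}-(q-1)\big)+2^\nu q^{\nu/2}.$$

For $\nu>2$,

$$\mu/\lambda^\nu=(q-1)2^{\nu-1}-(q-2)^{\nu-1}.$$

Both expressions are negative for large $q$. Fix such a $q$, and then take $\lambda$ so large that $\mu\le-3$.

For the cut to remove $X_{\omega'}$, the sum of the $y$-contributions must exceed $-2L$. It must therefore exceed its mean by at least $L$. By Hoeffding's inequality this has probability at most $e^{-c'L}$, where $c'>0$ depends only on $r$.

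**Case $\nu=\infty$.** The norm $\|X_\omega\|_\infty=3$ is attained exactly at the coordinates $y_{l\omega_l}$. The average of these $L$ coordinates is a subgradient orthogonal to $P$. Again $0$ is a nearest point.

By (3), every optimal cut has right-hand side zero and is supported on these coordinates. Since $P=-P$, it is orthogonal to $P$, so its $L$ coefficients are equal. The optimal cut is therefore unique:

$$\sum_ly_{l\omega_l}\le0.$$

It generates $P$. It removes $X_{\omega'}$ only if $\omega'$ agrees with $\omega$ in more than $2L/5$ positions. The expected number of agreements is $L/5$, so the fraction removed is at most $e^{-2L/25}$.

In both cases, Lemma 6.2 yields (iii). □

Separating the surviving points $X_\omega$ one after another gives a separation run of exponential length on a single face. By Proposition 2.3 and Lemma 2.2(iii), the unit ball of $\ell_r^n$ therefore has multiplicity $e^{\Theta(n)}$ for each fixed $r\ne2$.

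We finish with an example showing that the lower bound $\exp(\Omega(n\varepsilon^2))$ of Corollary 4.3 also occurs in the algorithm.

**Example 6.3.** Delete the variables $y$, and the constraints involving them, from (7), and take $q=3$. This gives a pure 0-1 program with $n=3L+1$ and $P=\{0\}$. Lemma 6.2 still applies.

Let $0<\varepsilon\le1/16$ and $\tau:=\varepsilon/4$, and let $\bar X$ be the average of the points $X_\omega$. On $\{x_1=0\}$, use $3/(2L)$ times the standard scalar product. Extend it by declaring $\bar X$ orthogonal to this subspace, with squared norm $\tau$. We identify vectors and functionals through this scalar product.

Put $\varphi_\omega:=X_\omega-2\bar X$. If $\rho$ is the fraction of positions in which $\omega$ and $\omega'$ agree, then

$$|\varphi_\omega|^2=|X_\omega|^2=1+\tau,\qquad\langle\varphi_\omega,X_{\omega'}\rangle=\frac{3\rho-1}2-\tau.$$

Let $C$ be the convex hull of the unit ball and the points $\pm\lambda\varphi_\omega$, where $\lambda:=(1+\tau)^{3/2}/(1-\tau)$. These points have norm $(1+\tau)^2/(1-\tau)\le1+\varepsilon$, so $C$ is $\varepsilon$-ellipsoidal.

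The unique maximizer of $\langle\cdot,X_\omega\rangle$ over $C$ is $\lambda\varphi_\omega$. The optimal cut at $X_\omega$ is thus $\langle\varphi_\omega,x\rangle\le0$. It removes $X_{\omega'}$ only if $\rho>1/3+2\tau/3$.

By Hoeffding's inequality and Lemma 6.2, the algorithm cannot stop before generating $\exp(L\varepsilon^2/18)$ 1-cuts. With the unit ball of the same scalar product as normalization, it generates at most $2n$ of them.

## 7. Concluding Remarks

We have studied the factor that a normalization contributes to the finite convergence bound for L&P algorithms. For this criterion, and for $n\ge3$, centered ellipsoids are the only optimal normalizations in $\alpha$. The distance to an ellipsoid suggested in [20] guarantees a polynomial factor up to a precise threshold. Polytopes with few facets or few vertices are far from optimal, although a small linear extended formulation achieves a quadratic factor.

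These results do not say that an ellipsoid is best on every instance, or that it makes the whole algorithm polynomial. They also do not cover normalizations imposed on the multipliers.

Two questions remain open. The first is whether Theorem 5.1 holds for every polytope when only basic solutions of the CGP are allowed; Theorem 6.1 confirms this for the $\ell_1$ and $\ell_\infty$ balls in the dimensions constructed there. The second concerns the factor $\log(1/\varepsilon)$ in Corollary 4.3. By Theorem 4.1, deciding whether it is needed is equivalent to the corresponding problem for spherical codes.

## References

[1] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming*, 58:295–324, 1993.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

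[3] G. Birkhoff. Orthogonality in linear metric spaces. *Duke Mathematical Journal*, 1:169–172, 1935.

[4] E. A. Boyd. On the convergence of Fenchel cutting planes in mixed-integer programming. *SIAM Journal on Optimization*, 5:421–435, 1995.

[5] F. Cadoux. Computing deep facet-defining disjunctive cuts for mixed-integer programming. *Mathematical Programming*, 122:197–223, 2010.

[6] M. Conforti and L. A. Wolsey. "Facet" separation with one linear program. *Mathematical Programming*, 178:361–380, 2019.

[7] M. M. Day. Some characterizations of inner-product spaces. *Transactions of the American Mathematical Society*, 62:320–337, 1947.

[8] S. S. Dey and M. Molinaro. Theoretical challenges towards cutting-plane selection. *Mathematical Programming*, 170:237–266, 2018.

[9] A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *Proceedings of the National Academy of Sciences*, 36:192–197, 1950.

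[10] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

[11] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139:53–94, 1977.

[12] M. Fischetti, A. Lodi, and A. Tramontani. On the separation of disjunctive cuts. *Mathematical Programming*, 128:205–230, 2011.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[14] M. Hosseini and J. Turner. Deepest cuts for Benders decomposition. arXiv:2110.08448, 2021.

[15] R. C. James. Inner products in normed linear spaces. *Bulletin of the American Mathematical Society*, 53:559–564, 1947.

[16] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

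[17] G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14:1–17, 1978.

[18] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

[19] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

[20] P. A. Rey and C. A. Sagastizábal. Normalizations in Lift-and-Project methods. A view from Convex Analysis. Preprint, whose numbering we follow. See also: Convex normalizations in lift-and-project methods for 0-1 programming. *Annals of Operations Research*, 116:91–112, 2002.

[21] J. Soares. *Disjunctive convex programming.* PhD thesis, Columbia University, 1998.

[22] A. Weil. On some exponential sums. *Proceedings of the National Academy of Sciences*, 34:204–207, 1948.

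[23] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20:397–399, 1974.
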